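# A SHORT PROOF OF THE EULER-LAGRANGE CONDITIONS FOR BOUNDED LIPSCHITZIAN NEUTRAL FUNCTIONAL-DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the extended Euler-Lagrange conditions of Mordukhovich and Wang for endpoint-constrained optimal control of neutral functional-differential inclusions. The delay is constant and positive, the velocity map is bounded and Lipschitzian in the state variables, and the costs are Lipschitzian. The proof applies Ekeland's principle to the Hilbert norm of a single residual and passes to the limit once. It uses no discretization, relaxation, exact penalization, or previously known optimality conditions for dynamic problems. It also removes the assumption of relaxation stability, allows measurable dependence on time, and yields the maximum condition. Arcs may have the jumps that the neutral operator propagates from the initial time. If continuous arcs are required, the result holds once a compatibility condition is added to the endpoint constraints, and an example shows that this condition cannot be omitted.

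**Key words.** optimal control, neutral functional-differential inclusions, Euler-Lagrange inclusion, maximum condition, decoupling, Ekeland's variational principle

**AMS subject classification.** 49K21, 49J52, 49J53, 34K40.

## 1 Introduction

The subject of this paper is the following problem (P), studied by Mordukhovich and Wang [14]:

$$\text{minimize}\quad J[x]:=\varphi(x(a),x(b))+\int_a^b f(x(t),x(t-\Delta),t)\,dt \tag{1.1}$$

subject to

$$\frac{d}{dt}[x(t)-Ax(t-\Delta)]\in F(x(t),x(t-\Delta),t)\quad\text{a.e. } t\in[a,b], \tag{1.2}$$

$$x(t)=c(t),\quad t\in[a-\Delta,a), \tag{1.3}$$

$$(x(a),x(b))\in\Omega. \tag{1.4}$$

Here $\Delta>0$, $A$ is a constant $n\times n$ matrix, $c$ is continuous on $[a-\Delta,a]$, and $\Omega\subset\mathbb R^{2n}$ is closed. The minimum is taken over *arcs*, that is, functions $x\colon[a-\Delta,b]\to\mathbb R^n$ that satisfy (1.3) and for which $x(\cdot)-Ax(\cdot-\Delta)$ is absolutely continuous on $[a,b]$.

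Induction over intervals of length $\Delta$ shows that an arc is continuous except for a jump of size $A^j(x(a)-c(a))$ at each point $a+j\Delta\le b$, $j=0,1,\dots$. The introduction of [14] first asks for continuity on $[a,b]$ and then permits such jumps. We permit them. Continuity amounts to an extra endpoint constraint, and that convention is treated in Corollary 5.2 and Example 5.3.

The main result of [14], Theorem 6.1 there, gives necessary conditions of *extended Euler-Lagrange* type. It assumes that $F$ is bounded and Lipschitzian, that the costs are Lipschitzian, that the data are a.e. continuous in $t$, and that convexifying $F$ does not change the optimal value (*relaxation stability*). Its proof develops the method of discrete approximations of [13]. It approximates trajectories by discrete ones, proves strong convergence of discrete minimizers, applies a multiplier rule of nonsmooth programming, and then estimates and passes to the limit in the discrete adjoint system. The same method is used for differential-algebraic systems in [15]. Neutral problems of Bolza were treated by Ortiz and Wolenski [16, 17] with Clarke's decoupling technique [3]. For a maximum principle for smooth neutral equations see Kent [10].

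For *ordinary* inclusions, the Euler-Lagrange and maximum conditions hold without relaxation stability, even for unbounded maps not considered here. See Ioffe [7], Vinter and Zheng [20], Clarke [4], and the book [19]. These proofs have two layers. The constrained problem is first reduced to problems of Bolza by a variational principle and a penalization of the dynamics. Necessary conditions for the Bolza problems are then obtained by a second approximation, as in [9] or by decoupling. The streamlined scheme of [8], for systems in Pontryagin form, also begins with such a reduction, which rests on relaxation and on an estimate of the distance to the set of trajectories. Reducing (P) to an ordinary inclusion by the method of steps would import both layers.

Our proof has one layer. We treat the state, the delayed state, and the velocity as independent functions with values in the graph of $F$. The remaining relations between them are affine. We collect their defects, together with the excess of the cost over a level slightly below the optimal one, in one vector of a Hilbert space. By optimality this *residual* never vanishes. At an Ekeland point of its norm, *the normalized residual is the multiplier*. A variation on a short interval gives a pointwise minimum condition in finite dimensions, and all the conclusions are read off from that condition.

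The ingredients are known. Decoupling is due to Clarke [3], and its use with Ekeland's principle in [20] is the closest antecedent of our argument. Penalizing the dynamics in $L^2$ goes back to Balakrishnan [1]. Minimizing the Euclidean norm of a residual with a shifted cost is the idea of Mordukhovich's metric approximations [12]. For the use of a shifted cost with Ekeland's principle see [2, 11]. Our contribution is to put the decoupled dynamics *inside the same norm* as the cost and the endpoint defect. Then no trajectory of (1.2) near a given approximate one has to be constructed, no Bolza problem has to be analyzed, and normal and abnormal cases need not be separated.

Section 2 states the assumptions and constructs the residual. Section 3 lists the standard facts that we use. Section 4 derives optimality conditions at the Ekeland points, and Section 5 passes to the limit.

Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\mathbb B$ is the closed unit ball, $^*$ denotes transposition, and $s^+:=\max\{s,0\}$. The norm of $L^i[a,b]$ is $\|\cdot\|_i$. We write $z=(x,y)\in\mathbb R^{2n}$ for the first two arguments of $F$ and $f$.

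## 2 Decoupling of neutral inclusions

Let $\bar x$ be an optimal solution to (P), with $J[\bar x]$ finite, and put

$$\bar e:=(\bar x(a),\bar x(b)),\qquad \bar z(t):=(\bar x(t),\bar x(t-\Delta)),\qquad \bar v(t):=\frac d{dt}[\bar x(t)-A\bar x(t-\Delta)].$$

We assume that there are constants $\ell,\mu>0$ and an open set $U\subset\mathbb R^n$, containing $\bar x([a-\Delta,b])$ and the closure of $\bar x([a,b])$, for which the following hold.

**(H1)** For $z,z'\in U\times U$ and $t\in[a,b]$, the set $F(z,t)$ is closed, $F(z,t)\subset\mu\mathbb B$, and $F(z,t)\subset F(z',t)+\ell|z-z'|\mathbb B$.

**(H2)** For $z\in U\times U$ and $v\in\mathbb R^n$, the functions $t\mapsto\operatorname{dist}(v;F(z,t))$ and $t\mapsto f(z,t)$ are Lebesgue measurable.

**(H3)** The functions $\varphi$ and $f(\cdot,t)$, $t\in[a,b]$, are Lipschitz continuous on $U\times U$ with constant $\ell$.

These assumptions follow from those of [14, Theorem 6.1], since a.e. continuous functions are measurable. The requirement on the closure is automatic if $\bar x$ is continuous on $[a,b]$, and [14, Section 3] takes a uniform tube around $\bar x$ inside $U$ in any case. By (1.2) and (H1), the sets $F(z,t)$, $z\in U\times U$, are nonempty for a.e. $t$. Null sets of $t$ will be ignored.

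The neutral operator is handled by an elementary variation-of-constants formula (cf. [6]). Define

$$K(t):=\sum_{0\le j\le t/\Delta}A^j,\qquad \kappa:=\max_{t\le b-a}|K(t)|,$$

where $j$ is an integer, so that $K(t)=0$ for $t<0$. The matrices $K(t)$ commute with $A$, and

$$K(t)-AK(t-\Delta)=\begin{cases}I,&t\ge0,\\0,&t<0.\end{cases} \tag{2.1}$$

**Lemma 2.1** *Given $\xi,\eta\in\mathbb R^n$, $\omega\in L^1([a,b];\mathbb R^n)$, and $\zeta=(u,w)\in L^2([a,b];\mathbb R^{2n})$, put*

$$h(t):=K(t-a)\xi+\int_a^bK(t-s)\omega(s)\,ds,\qquad t\in[a-\Delta,b], \tag{2.2}$$

$$\begin{aligned}p(s)&:=K(b-s)^*\eta-\int_a^bK(t-s)^*u(t)\,dt,&& s\in[a,b+\Delta],\\ q(s)&:=-\int_a^bK(t-\Delta-s)^*w(t)\,dt,&& s\in[a-\Delta,b],\end{aligned} \tag{2.3}$$

*and $r:=p+q$ on $[a,b]$. Then the following hold.*

(i) *$h=0$ on $[a-\Delta,a)$, $h(a)=\xi$, and $\sup|h|\le\kappa(|\xi|+\|\omega\|_1)$. Moreover, $h(t)-Ah(t-\Delta)=\xi+\int_a^t\omega\,ds$ on $[a,b]$.*

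(ii) *$p$ is piecewise continuous, $p(b)=\eta$, and $p=0$ on $(b,b+\Delta]$. The function $q$ is continuous and vanishes on $[b-\Delta,b]$. For $s\in[a,b]$,*

$$p(s)-A^*p(s+\Delta)=\eta-\int_s^bu\,dt,\qquad q(s-\Delta)-A^*q(s)=-\int_s^bw\,dt, \tag{2.4}$$

$$|r(s)|\le\kappa|\eta|+2\kappa\int_s^b|\zeta|\,dt. \tag{2.5}$$

(iii) *One has*

$$\int_a^b\big\langle\zeta(t),(h(t),h(t-\Delta))\big\rangle dt-\langle\eta,h(b)\rangle=-\langle r(a),\xi\rangle-\int_a^b\langle r,\omega\rangle\,ds. \tag{2.6}$$

**Proof.** The formula for $h(t)-Ah(t-\Delta)$ and the identities (2.4) follow from (2.1) and its transpose. The rest of (i) and (ii) holds because $K$ is a step function with $K(0)=I$ that vanishes for negative arguments. For (iii), substitute (2.2) into the left-hand side and interchange the integrals. △

We now decouple the problem. For $t\in[a-\Delta,b]$ let

$$\delta(t):=\tfrac12\min\{1,\operatorname{dist}(\bar x(t);\mathbb R^n\setminus U)\},\qquad B(t):=\bar x(t)+\delta(t)\mathbb B\subset U.$$

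The function $\delta$ is positive, and it is bounded away from zero on $[a,b]$. For $t\in[a,b]$ define the uniformly bounded compact sets

$$D(t):=B(t)\times B(t-\Delta),\qquad G(t):=\{(z,v)\mid z\in D(t),\ v\in F(z,t)\},$$

and let $E:=\Omega\cap(B(a)\times B(b))$.

Let $M$ be the set of pairs $m=(e,g)$, where $e=(\alpha,\beta)\in E$ and $g=(z,v)$ is a measurable function with $g(t)\in G(t)$ a.e. No relation between $e$, $z(\cdot)$, and the primitive of $v(\cdot)$ is imposed. The metric

$$d(m,m'):=|e-e'|+\|g-g'\|_1$$

makes $M$ complete, since an $L^1$-convergent sequence has an a.e. convergent subsequence. The space $M$ contains $\bar m:=(\bar e,\bar g)$, where $\bar g:=(\bar z,\bar v)$.

For $m\in M$, let $x_m:=\bar x+h$, where $h$ is given by (2.2) with $\xi=\alpha-\bar x(a)$ and $\omega=v-\bar v$. By Lemma 2.1(i), $x_m$ is an arc and

$$x_m(a)=\alpha,\qquad\frac d{dt}[x_m(t)-Ax_m(t-\Delta)]=v(t)\ \text{ a.e.},\qquad\sup|x_m-x_{m'}|\le\kappa\,d(m,m'). \tag{2.7}$$

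Put

$$Z_m(t):=(x_m(t),x_m(t-\Delta)),\qquad C(m):=\varphi(e)+\int_a^bf(z(t),t)\,dt.$$

For $k\in\mathbb N$, the *residual* is the vector

$$R_k(m):=\Big(\big(C(m)-J[\bar x]+k^{-2}\big)^+,\ \ Z_m-z,\ \ \beta-x_m(b)\Big)$$

in the Hilbert space $\mathcal H:=\mathbb R\times L^2([a,b];\mathbb R^{2n})\times\mathbb R^n$.

**Lemma 2.2** *The map $R_k\colon M\to\mathcal H$ is continuous, it never vanishes, and $\|R_k(\bar m)\|=k^{-2}$.*

**Proof.** Continuity follows from (H3), (2.7), and the fact that $L^1$-convergence of uniformly bounded functions implies $L^2$-convergence. The value at $\bar m$ follows from $x_{\bar m}=\bar x$. If $R_k(m)=0$, then $z=Z_m$ a.e. and $\beta=x_m(b)$. By (2.7), $x_m$ is then feasible for (P), and $J[x_m]=C(m)<J[\bar x]$. This contradicts the optimality of $\bar x$. △

## 3 Tools of variational analysis

Let $S\subset\mathbb R^d$ be locally closed around $y\in S$. A vector $y^*$ is a *regular normal* to $S$ at $y$ if $\langle y^*,y'-y\rangle\le o(|y'-y|)$ for $y'\in S$. The *limiting normal cone* $N(y;S)$ consists of the limits of regular normals at points of $S$ tending to $y$. For a function $\theta$ that is Lipschitz near $y$, the *limiting subdifferential* is

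$$\partial\theta(y):=\{y^*\mid(y^*,-1)\in N((y,\theta(y));\operatorname{epi}\theta)\}.$$

The symbol $\partial f(z,t)$ refers to the variable $z$. Besides Gronwall's inequality and basic integration theory, we use the following five facts.

**(T1) Ekeland's principle** [5]. Let $\Phi\ge0$ be continuous on a complete metric space $M$, and let $\Phi(\bar m)\le\varepsilon^2$ with $\varepsilon>0$. Then there is $m'$ such that $d(m',\bar m)\le\varepsilon$ and $\Phi(m')\le\Phi(m)+\varepsilon d(m,m')$ for all $m\in M$.

**(T2) Castaing representation** [18, Theorems 14.5 and 14.8]. Let $G\colon[a,b]\rightrightarrows\mathbb R^d$ have nonempty closed values and a Lebesgue $\otimes$ Borel measurable graph. Then $G$ has countably many measurable selections whose values at each $t$ are dense in $G(t)$.

This applies to the map $G$ of Section 2. Indeed, $\operatorname{dist}(v;F(z,t))$ is measurable in $t$ and continuous in $(z,v)$, hence jointly measurable.

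**(T3) Fermat's rule** [18, Theorem 8.15 and Corollary 10.9]. Let $\theta$ be Lipschitz near $y$, let $\psi$ be finite and convex, and let $\lambda\ge0$. If $y$ is a local minimizer of $\lambda\theta+\psi$ on a locally closed set $S$, then $0\in\lambda\partial\theta(y)+\partial\psi(y)+N(y;S)$.

**(T4) Robustness** [18, Propositions 6.6 and 8.7, Theorem 9.13]. The map $N(\cdot\,;S)$ has closed graph relative to $S$. For a Lipschitz function $\theta$, the map $\partial\theta$ is bounded and has closed graph. Consequently, the inclusions $y_k^*\in\lambda_k\partial\theta(y_k)+N(y_k;S)$ are preserved in the limit when $y_k^*$ and $\lambda_k\ge0$ converge and $y_k\to y$ in $S$.

**(T5) Weak limits.** Let $\{\zeta_k\}$ be bounded in $L^\infty$ and converge weakly in $L^2$ to $\zeta$. Then $\zeta(t)\in\operatorname{co}\Gamma(t)$ a.e., where $\Gamma(t)$ is the set of cluster points of $\{\zeta_k(t)\}$.

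To see this, note that $\operatorname{co}\Gamma(t)$ is compact and that $\operatorname{dist}(\zeta_k(t);\operatorname{co}\Gamma(t))\to0$ for a.e. $t$. By Mazur's theorem there are convex combinations of $\{\zeta_k\}_{k\ge j}$ that converge a.e. to $\zeta$ as $j\to\infty$. The assertion now follows from the convexity of the distance to $\operatorname{co}\Gamma(t)$.

## 4 Necessary optimality conditions for the decoupled problems

The next theorem describes the Ekeland points of $\|R_k\|$. Its multipliers are the components of the normalized residual.

**Theorem 4.1** *Assume* (H1)–(H3). *For every sufficiently large $k$ there are*

- *a point $m_k=(e_k,g_k)\in M$, $g_k=(z_k,v_k)$, with $d(m_k,\bar m)\le1/k$,*
- *a unit vector $(\lambda_k,\zeta_k,\eta_k)\in\mathcal H$ with $\lambda_k\ge0$,*
- *a number $L_k>0$,*

*such that the following hold, where $r_k=p_k+q_k$ is given by* (2.3) *with the data $(\eta_k,\zeta_k)$.*

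(a) *For all $e\in E$,*

$$\lambda_k[\varphi(e)-\varphi(e_k)]-\langle(r_k(a),-\eta_k),e-e_k\rangle+\tfrac1k|e-e_k|+L_k|e-e_k|^2\ge0.$$

(b) *For a.e. $t$ and all $g=(z,v)\in G(t)$,*

$$\begin{aligned}\Psi_k(t,g):={}&\lambda_k[f(z,t)-f(z_k(t),t)]-\langle(\zeta_k(t),r_k(t)),g-g_k(t)\rangle\\&+\tfrac1k|g-g_k(t)|+L_k|z-z_k(t)|^2\ \ge\ 0.\end{aligned}$$

(c) *For a.e. $t$, one has $|\zeta_k(t)|\le\ell(\lambda_k+|r_k(t)|)+(1+\ell)/k$.*

**Proof.** By Lemma 2.2 and (T1), there is $m_k\in M$ with $d(m_k,\bar m)\le1/k$ and

$$0<\rho_k:=\|R_k(m_k)\|\le\|R_k(m)\|+\tfrac1kd(m,m_k)\quad\text{for all }m\in M. \tag{4.1}$$

Write $e_k=(\alpha_k,\beta_k)$ and define

$$\nu_k=(\lambda_k,\zeta_k,\eta_k):=R_k(m_k)/\rho_k.$$

Fix $m\in M$. The function $h:=x_m-x_{m_k}$ has the form (2.2) with $\xi=\alpha-\alpha_k$ and $\omega=v-v_k$. Put

$$Y:=\big(C(m)-C(m_k),\ \ Z_m-Z_{m_k}-(z-z_k),\ \ \beta-\beta_k-h(b)\big)\in\mathcal H.$$

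We use the inequality $(s+s')^+\le|s^++s'|$ in the first component, and then $\|X\|\le(\rho_k^2+\|X\|^2)/(2\rho_k)$ for $X=\rho_k\nu_k+Y$. This gives

$$\|R_k(m)\|\le\|\rho_k\nu_k+Y\|\le\rho_k+\langle\nu_k,Y\rangle+\frac{\|Y\|^2}{2\rho_k}.$$

By (H3) and (2.7), there is $L_k>0$, independent of $m$, such that

$$\frac{\|Y\|^2}{2\rho_k}\le L_k\big(d(m,m_k)^2+\|z-z_k\|_2^2\big).$$

By (2.6),

$$\langle\nu_k,Y\rangle=\lambda_k[C(m)-C(m_k)]-\langle(r_k(a),-\eta_k),e-e_k\rangle-\int_a^b\langle(\zeta_k,r_k),g-g_k\rangle\,dt.$$

Inserting these three relations into (4.1), we obtain for every $m\in M$

$$\begin{aligned}0\le{}&\lambda_k[\varphi(e)-\varphi(e_k)]-\langle(r_k(a),-\eta_k),e-e_k\rangle+\tfrac1k|e-e_k|\\&+\int_a^b\Psi_k(t,g(t))\,dt+L_k\,d(m,m_k)^2.\end{aligned} \tag{4.2}$$

The choice $g=g_k$ gives (a).

To prove (b), let $\gamma$ be one of the selections of $G$ provided by (T2). Take $e=e_k$, and let $g$ equal $\gamma$ on $[t,t+\tau]\subset[a,b]$ and $g_k$ elsewhere. Then $d(m,m_k)=O(\tau)$, so (4.2) gives

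$$\int_t^{t+\tau}\Psi_k(s,\gamma(s))\,ds\ge-O(\tau^2).$$

The integrand is integrable, so Lebesgue's differentiation theorem yields $\Psi_k(t,\gamma(t))\ge0$ a.e. There are countably many $\gamma$, their values are dense in $G(t)$, and $\Psi_k(t,\cdot)$ is continuous. This proves (b).

To prove (c), observe that $x_{m_k}=\bar x$ on $[a-\Delta,a)$ and $|x_{m_k}-\bar x|\le\kappa/k$ on $[a,b]$. Hence, once $\kappa/k\le\inf_{[a,b]}\delta$, we have

$$z_k(t)+\rho_k\zeta_k(t)=Z_{m_k}(t)\in D(t)\quad\text{a.e.}$$

Fix such a $t$ at which (b) holds and $\zeta_k(t)\ne0$, and omit it from the notation. Since $D(t)$ is convex, it contains $z:=z_k+\sigma\zeta_k$ for $0<\sigma\le\rho_k$. By (H1) there is $v\in F(z,t)$ with $|v-v_k|\le\ell\sigma|\zeta_k|$. Then (b) gives

$$0\le\sigma|\zeta_k|\Big(\ell\lambda_k-|\zeta_k|+\ell|r_k|+\frac{1+\ell}k+L_k\sigma|\zeta_k|\Big).$$

Dividing by $\sigma|\zeta_k|$ and letting $\sigma\downarrow0$ proves (c). △

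## 5 Optimality conditions for neutral inclusions

We can now prove the main theorem.

**Theorem 5.1** *Let $\bar x$ be an optimal solution to* (P), *and assume* (H1)–(H3). *Then there are a number $\lambda\ge0$, a piecewise continuous function $p\colon[a,b+\Delta]\to\mathbb R^n$, and a continuous function $q\colon[a-\Delta,b]\to\mathbb R^n$ with the following properties. The functions $p(t)-A^*p(t+\Delta)$ and $q(t-\Delta)-A^*q(t)$ are absolutely continuous on $[a,b]$, and*

$$\lambda+|p(b)|=1, \tag{5.1}$$

$$p=0\ \text{ on }(b,b+\Delta],\qquad q=0\ \text{ on }[b-\Delta,b], \tag{5.2}$$

$$(p(a)+q(a),-p(b))\in\lambda\partial\varphi(\bar x(a),\bar x(b))+N((\bar x(a),\bar x(b));\Omega). \tag{5.3}$$

*For a.e. $t\in[a,b]$ one has the Euler-Lagrange inclusion*

$$\begin{aligned}&\Big(\frac d{dt}[p(t)-A^*p(t+\Delta)],\ \frac d{dt}[q(t-\Delta)-A^*q(t)]\Big)\\&\quad\in\operatorname{co}\Big\{(u,w)\ \Big|\ (u,w,p(t)+q(t))\in\lambda(\partial f(\bar z(t),t),0)+N\big((\bar z(t),\bar v(t));\operatorname{gph}F(\cdot,t)\big)\Big\}\end{aligned} \tag{5.4}$$

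*and the maximum condition*

$$\langle p(t)+q(t),\bar v(t)\rangle=\max_{v\in F(\bar z(t),t)}\langle p(t)+q(t),v\rangle. \tag{5.5}$$

**Proof.** Take the sequences from Theorem 4.1. Substituting (2.5) into (c) and applying Gronwall's inequality backward from $b$, we find a constant $L$, independent of $k$, such that

$$\|\zeta_k\|_\infty\le L(\lambda_k+|\eta_k|+1/k).$$

Thus $\{\zeta_k\}$ is bounded in $L^\infty$. Since $(\lambda_k,\zeta_k,\eta_k)$ is a unit vector, we also have

$$1\le\lambda_k+|\eta_k|+\|\zeta_k\|_2\le\big(1+L\sqrt{b-a}\,\big)(\lambda_k+|\eta_k|+1/k). \tag{5.6}$$

Recall that $d(m_k,\bar m)\to0$, so that $e_k\to\bar e$. Along a subsequence,

$$\lambda_k\to\lambda,\qquad\eta_k\to\eta,\qquad\zeta_k\to\zeta\ \text{ weakly in }L^2,\qquad g_k(t)\to\bar g(t)\ \text{ a.e.}$$

By (5.6), $\lambda+|\eta|>0$.

Define $p$ and $q$ by (2.3) with the data $(\eta,\zeta)$, and put $r:=p+q$. Lemma 2.1(ii) gives the stated continuity properties, condition (5.2), and $p(b)=\eta$. It also shows that the left-hand side of (5.4) equals $\zeta(t)$ a.e. By (2.3) and weak convergence, $r_k(t)\to r(t)$ for *every* $t\in[a,b]$.

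For large $k$ the point $e_k$ is interior to $B(a)\times B(b)$, so $E$ and $\Omega$ coincide near it. By (a) and (T3),

$$(r_k(a),-\eta_k)\in\lambda_k\partial\varphi(e_k)+N(e_k;\Omega)+\tfrac1k\mathbb B.$$

Now (T4) yields (5.3).

Next fix $t$ such that $g_k(t)\to\bar g(t)$ and (b) holds for all $k$ in the subsequence. For large $k$ the point $z_k(t)$ is interior to $D(t)$, so $G(t)$ and $\operatorname{gph}F(\cdot,t)$ coincide near $g_k(t)$. By (b), the point $g_k(t)$ minimizes $\Psi_k(t,\cdot)$ on $G(t)$. Hence (T3) gives

$$(\zeta_k(t),r_k(t))\in\lambda_k(\partial f(z_k(t),t),0)+N(g_k(t);\operatorname{gph}F(\cdot,t))+\tfrac1k\mathbb B.$$

By (T4), every cluster point of $\{\zeta_k(t)\}$ belongs to the set in braces in (5.4). Therefore (T5) yields (5.4).

For the same $t$ and any $v\in F(\bar z(t),t)$, use (H1) to choose $v_k'\in F(z_k(t),t)$ with $v_k'\to v$. Condition (b) at $g=(z_k(t),v_k')$ gives

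$$\langle r_k(t),v_k'-v_k(t)\rangle\le2\mu/k.$$

In the limit this is (5.5).

Finally, conditions (5.2)–(5.5) are positively homogeneous in $(\lambda,p,q)$. Dividing by $\lambda+|\eta|$ gives (5.1). △

Theorem 5.1 contains [14, Theorem 6.1]. That theorem states (5.1)–(5.4), with $q$ required to vanish only on $(b-\Delta,b]$. It also uses, in (5.4), the *extended* subdifferential and normal cone, in whose definitions $t$ varies along with the other variables. These sets contain the ones used here, because $t$ may be held fixed in the defining limits.

It remains to treat the convention under which all arcs are continuous on $[a,b]$. Put

$$\Omega_0:=\{(\alpha,\beta)\in\Omega\mid A(\alpha-c(a))=0\}\ \text{ if }b\ge a+\Delta,\qquad\Omega_0:=\Omega\ \text{ otherwise.}$$

**Corollary 5.2** *Let $\bar x$ be optimal for* (1.1)–(1.4) *among the arcs that are continuous on $[a,b]$, and assume* (H1)–(H3). *Then the conclusions of Theorem 5.1 hold with $\Omega_0$ in place of $\Omega$ in* (5.3). *In particular, they hold unchanged if $\Omega_0$ and $\Omega$ coincide near $\bar e$, as happens when $\Omega$ fixes the initial point or when $A=0$.*

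**Proof.** The jump of an arc at $a+j\Delta$ is $A^j(x(a)-c(a))$. Hence an arc is continuous on $[a,b]$ and satisfies (1.4) if and only if $(x(a),x(b))\in\Omega_0$. Apply Theorem 5.1 with the closed set $\Omega_0$. △

The replacement of $\Omega$ by $\Omega_0$ cannot be avoided, even for the weaker conclusions of [14].

**Example 5.3** Let $n=1$, $[a,b]=[0,2]$, $\Delta=A=1$, $c=0$, $F\equiv[-1,1]$, $f=0$, $\varphi(\alpha,\beta)=\alpha$, and $\Omega=\mathbb R^2$. Every arc continuous on $[0,2]$ has $x(0)=0$, so $\bar x=0$ is optimal among such arcs. Since $F$ is convex-valued, the problem is stable with respect to relaxation.

Suppose that the conditions of [14, Theorem 6.1] hold with $\Omega$. Then (5.3) and (5.1) give $p(2)=0$ and $p(0)+q(0)=\lambda=1$. The point $(\bar z(t),\bar v(t))$ is interior to the graph of $F$, so the limiting and extended normal cones both equal $\{0\}$. Thus (5.4) says that $p+q=0$ a.e. on $[0,2]$, and that $p(t)-p(t+1)$ and $q(t-1)-q(t)$ are constant on $[0,2]$.

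The first constant is $p(2)-p(3)=0$. Since $p=0$ on $[2,3]$, it follows that $p\equiv0$. Then $q=0$ a.e. on $[0,2]$, so the second constant is also zero, and $q(0)=q(1)=q(2)=0$. This contradicts $p(0)+q(0)=1$.

Consequently, [14, Theorem 6.1] must be read either for arcs that may jump, as in Theorem 5.1, or with the compatibility condition included in $\Omega$, as in Corollary 5.2.

**Remark 5.4** The maximum condition can fail for general nonconvex neutral systems, as recalled in [14]. It holds here because the delayed velocity enters (1.2) linearly, so that $x_m$ depends affinely on $(\alpha,v)$. When $A=0$ and the data do not depend on the delayed state, one has $q=0$. The proof then gives the known Euler-Lagrange and maximum conditions [7, 20] for ordinary nonconvex inclusions in the bounded Lipschitzian case.

## References

[1] A. V. BALAKRISHNAN, *On a new computing technique in optimal control*, SIAM J. Control, 6 (1968), pp. 149–173.

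[2] F. H. CLARKE, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[3] F. H. CLARKE, *A decoupling principle in the calculus of variations*, J. Math. Anal. Appl., 172 (1993), pp. 92–105.

[4] F. H. CLARKE, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc., 173 (2005), no. 816.

[5] I. EKELAND, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[6] J. HALE, *Theory of Functional Differential Equations*, Springer-Verlag, New York, 1977.

[7] A. D. IOFFE, *Euler-Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc., 349 (1997), pp. 2871–2900.

[8] A. D. IOFFE, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647, 2019.

[9] A. D. IOFFE and R. T. ROCKAFELLAR, *The Euler and Weierstrass conditions for nonsmooth variational problems*, Calc. Var. Partial Differential Equations, 4 (1996), pp. 59–87.

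[10] G. A. KENT, *A maximum principle for optimal control problems with neutral functional differential systems*, Bull. Amer. Math. Soc., 77 (1971), pp. 565–570.

[11] X. LI and J. YONG, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[12] B. S. MORDUKHOVICH, *Maximum principle in problems of time optimal control with nonsmooth constraints*, J. Appl. Math. Mech., 40 (1976), pp. 960–969.

[13] B. S. MORDUKHOVICH, *Discrete approximations and refined Euler-Lagrange conditions for nonconvex differential inclusions*, SIAM J. Control Optim., 33 (1995), pp. 882–915.

[14] B. S. MORDUKHOVICH and L. WANG, *Optimal control of neutral functional-differential inclusions*, Research Report 2003 #1, Department of Mathematics, Wayne State University, 2003.

[15] B. S. MORDUKHOVICH and L. WANG, *Optimal control of delay systems with differential and algebraic dynamic constraints*, ESAIM Control Optim. Calc. Var., 11 (2005), pp. 285–309.

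[16] N. ORTIZ, Ph.D. dissertation, Department of Mathematics, Louisiana State University, 2005.

[17] N. ORTIZ and P. R. WOLENSKI, *Optimal control of neutral variational problems*, IFAC Proceedings Volumes, 36 (2003), no. 19, pp. 323–326.

[18] R. T. ROCKAFELLAR and R. J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[19] R. B. VINTER, *Optimal Control*, Birkhäuser, Boston, 2000.

[20] R. B. VINTER and H. ZHENG, *The extended Euler-Lagrange condition for nonconvex variational problems*, SIAM J. Control Optim., 35 (1997), pp. 56–77.
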